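# PERFORMATIVE BAYESIAN GAMES WITH FORWARD-LOOKING PLAYERS: A SHARP THRESHOLD FOR STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies repeated performative Bayesian games whose players care about the future. Existing guarantees assume that each player minimizes only the current loss. A forward-looking player may also act to mislead rivals, build a reputation, or enforce collusion. We determine when these motives die out. Suppose the game is $\alpha$-strongly monotone with sensitivity $\varepsilon$, the losses are $G$-Lipschitz, and one round of observations carries Fisher information at most $I$ about any player's decision. First, we prove that if the discount factor $\delta$ satisfies
$$\alpha-\varepsilon>G\delta\sqrt{I/(1-\delta^2)},$$
then *every* equilibrium of the repeated game converges in mean square to a performatively stable Bayesian equilibrium. This holds for every prior, with correlated types, private observations and cheap talk. With one correction term, it also covers players who internalize their own effect on the data. Second, we show that the constant is optimal: a linear Cournot duopoly can oscillate forever as soon as the inequality is reversed. With $n$ firms, private information lowers the Cournot threshold by a factor of order at least $\sqrt n$. Third, we give a disclosure protocol that leads every equilibrium to the full-information stable decision for every $\delta<1$.

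## 1 INTRODUCTION

A deployed decision often changes the data on which it is later judged. This effect is called performativity (Perdomo et al., 2020). When several competitors shape the data together, repeated retraining converges if the curvature of the game exceeds the sensitivity of the data (Narang et al., 2023; Zhong et al., 2026).

Anonymous (2027) added private information to this model. In a *repeated performative Bayesian game*, players play a Bayesian equilibrium on the current data, observe one another, and revise their beliefs. That work gives a convergence condition of the same form as under complete information. Its players are myopic: they never consider what their decisions will teach their rivals. A player with a secret has good reason to consider this.

**Example 1.1** (Cournot Competition). Firms with private costs choose outputs and observe noisy demand data. A firm that overproduces today appears to have low costs, so its rivals produce less tomorrow. A firm can also treat weak demand as evidence of overproduction and retaliate. The data therefore serve both for training and for monitoring.

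The repeated game can now have many equilibria, and they are rarely computable. Beliefs still converge, but decisions need not. We ask when performative stability is the long-run outcome *whichever* equilibrium is played.

### 1.1 Our Contributions

- **Convergence of All Equilibria:** In Sections 2–3.2, we show that below an explicit threshold every equilibrium tracks the stable decision for the current information, and hence converges (Theorem 3.6). The constants do not depend on the prior, the type spaces or the equilibrium.
- **Optimality of the Threshold:** In Section 3.3, we show that its constant cannot be improved. In Section 5, we locate the threshold for $n$-firm Cournot competition within a factor $1+O(n^{-2})$ and show that private information lowers it.
- **Algorithm Design:** In Section 4, we handle arbitrarily patient players by releasing feedback with a slowly decreasing probability. The protocol has no tuning parameter, needs no truthful reports, and does not bias the limit.

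### 1.2 Related Work

**Performative Prediction.** The convergence results above, and the spectral threshold of Mahrous & Di Pietro (2026), do not treat players who act to manipulate their rivals' beliefs. The dynamics of Anonymous (2027) are the case $\delta=0$ of our model.

**Bayesian Learning in Games.** Jordan (1991) and Wu et al. (2021) study myopic players. For patient players, Kalai & Lehrer (1993) prove convergence to approximate equilibrium play of the *repeated* game, which may oscillate or collude. Cripps et al. (2004) show that reputations fade under noisy monitoring. Bonatti et al. (2017) prove convergence to static play for symmetric linear Markov equilibria of a Gaussian Cournot model. We cover all equilibria, all priors and nonlinear losses, at the necessary price of a threshold. We use the variational description of Bayesian equilibria from Ui (2016).

**Repeated Games with Noisy Monitoring.** Pai et al. (2014) show that weak monitoring forces approximately static play. Sannikov & Skrzypacz (2007) rule out collusion in a frequent-action limit. Private strategies and mediation are known to enlarge equilibrium sets (Kandori & Obara, 2006; Rahman, 2014).

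The closest work is Sugaya & Wolitzky (2023). For games of complete information, they bound discounted average deviation gains by the square root of $\delta/(1-\delta)$ times a $\chi^2$-divergence times the payoff variance. Lemmas 3.4 and 3.5 adapt their variance decomposition. We localize it in time, obtain the optimal factor $\delta^2/(1-\delta^2)$ for long-run behavior, and apply it around a benchmark that moves as players learn. These changes yield exact convergence under incomplete information.

## 2 PROBLEM FORMALIZATION

### 2.1 Performative Bayesian Game

A state $\theta$ is drawn from an arbitrary common prior. It contains the players' types, any unknown parameters of the distribution maps, and any randomization devices, so mixed strategies are included. Player $i\in[n]$ has a compact convex Euclidean decision set $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. If the joint decision is $y$ and the data were induced by $x$, her expected loss is
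$$\mathcal L_i(y;x)=\mathbb E_{z\sim\mathcal D_i(x,\theta)}\,\ell_i(z,y,\theta).$$
We suppress $\theta$ in the notation. We assume that $\mathcal L=(\mathcal L_i)_i$ is measurable in $\theta$, continuously differentiable in $(y,x)$, and uniformly bounded together with its gradient. Write
$$F=(\nabla_{y_i}\mathcal L_i)_{i\in[n]},\qquad H=(\nabla_{x_i}\mathcal L_i)_{i\in[n]}.$$

### 2.2 Repeated Game with Forward-Looking Players

Fix $X_0\in\mathcal X$. In round $t\ge1$ the players choose $X_t$ and incur the loss vector $L_t=\mathcal L(X_t;X_{t-1})$. Nature then draws a signal
$$Y_t\sim p_t(\cdot\mid X_t,X_{t-1},\theta,Y_1,\dots,Y_{t-1}).$$
It contains everything anyone observes, such as data samples, noisy readings of decisions and realized losses.

Let $\mathcal F_t=\sigma(\theta,Y_1,\dots,Y_{t-1})$. Player $i$'s knowledge is an arbitrary increasing family $\mathcal F_{i,t}\subseteq\mathcal F_t$. Her strategy is a sequence of $\mathcal F_{i,t}$-measurable functions $X_{i,t}$ with values in $\mathcal X_i$. A strategy profile $X$ determines a law $\mathbb P^X$. Cheap talk is covered: once the messaging rules are fixed, messages are functions of the state and past signals, and they only enlarge $\mathcal F_{i,t}$.

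**Definition 2.1** (Equilibrium). Fix $\delta\in[0,1)$ and $\chi\in\{0,1\}$. For a deviation $X'=(X_i',X_{-i})$, let
$$J_{i,t}(X')=\mathbb E^{X'}\sum_{s\ge t}\delta^{s-t}\,\mathcal L_i\big(X'_s;\ \chi X'_{s-1}+(1-\chi)X_{s-1}\big).$$
The profile $X$ is an *equilibrium* if $J_{i,t}(X')\ge J_{i,t}(X)$ for all $i$, all $t$, and all $X'_i$ that agree with $X_i$ before round $t$.

For $\delta>0$, the condition at $t=1$ implies the others. With $\chi=1$ this is ordinary Bayes–Nash equilibrium. With $\chi=0$, a player anticipates her rivals' reactions but ignores her direct effect on her own data distribution, as in performative stability.

### 2.3 Performatively Stable Bayesian Equilibrium

Fix an equilibrium $X$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathbb P^X)$. Let $\mathcal F_{i,\infty}=\bigvee_t\mathcal F_{i,t}$. For $1\le t\le\infty$, let $V_t$ be the set of $\mathcal X$-valued random vectors whose $i$-th block is $\mathcal F_{i,t}$-measurable for every $i$. Put
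$$\Phi(x)=F(x;x)+\chi\delta H(x;x).$$

**Definition 2.2** (Stable Profile). The *stable profile* for the information at time $t$ is the $\bar X_t\in V_t$ satisfying
$$\mathbb E\langle\Phi(\bar X_t),Z-\bar X_t\rangle\ge0\quad\text{for all }Z\in V_t.\tag{1}$$
We set $X^{PS}=\bar X_\infty$ and $\bar X_0=X_0$. We write $X^*$ for the solution of (1) when every player's information is $\sigma(\theta)$.

For $\chi=0$, condition (1) says that each player best responds, given her beliefs, on the data that the profile itself induces. So $X^{PS}$, together with the limit beliefs, is a performatively stable Bayesian equilibrium in the sense of Anonymous (2027). For $\chi=1$, the first-order condition also counts the player's discounted effect on her next data.

## 3 THEORETICAL RESULTS

### 3.1 Sensitivity and Information Measures

Call a map $f$ *$C$-Lipschitz* if
$$|f(y;x)-f(y';x')|\le C_0|y-y'|+C_1|x-x'|$$
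for constants with $C_0+C_1\le C$ that do not depend on the state, the round or the history.

**Assumption 3.1** (Monotonicity and Sensitivity). In every state,
$$\langle F(y;x)-F(y';x),y-y'\rangle\ge\alpha|y-y'|^2,\qquad |F(y;x)-F(y;x')|\le\varepsilon|x-x'|.$$
Moreover, $\mathcal L$ is $G$-Lipschitz with constants $G_0,G_1$. If $\chi=1$, then $H$ is $\beta$-Lipschitz with constants $\beta_0,\beta_1$.

**Assumption 3.2** (Bounded Information). The map $(y,x)\mapsto2\sqrt{p_t(\cdot\mid y,x,\dots)}\in L^2$ is $\sqrt I$-Lipschitz, with constants $\iota_0,\iota_1$, under changes to any single player's decisions.

For smooth kernels, this bounds the Fisher information. For example, $M$ samples from $\mathcal N(a(y),\sigma^2)$ give $I=M\operatorname{Lip}(a)^2/\sigma^2$. Information about $\theta$ is unrestricted. Define the *stability margin* $\kappa$ and the *monitoring strength* $\tau$ by
$$\kappa=\alpha-\varepsilon-\chi\delta\beta,\qquad\tau=\delta\sqrt{\frac I{1-\delta^2}}.$$

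### 3.2 Theoretical Guarantees for All Equilibria

The proof rests on three lemmas. The first concerns the benchmark.

**Lemma 3.3.** *If Assumption 3.1 holds and $\kappa>0$, then the stable profiles exist and are unique, and $\|\bar X_t-X^{PS}\|\to0$.*

The second says that a player departs from myopic optimality only to the extent that new signals move her future losses. Define
$$g_t=F(X_t;X_{t-1})+\chi\delta H(X_{t+1};X_t),\qquad W_t=\sum_{k\ge1}\delta^kL_{t+k},$$
$$\Delta_t=\mathbb E[\,\cdot\mid\mathcal F_{t+1}]-\mathbb E[\,\cdot\mid\mathcal F_t],\qquad m_t=\iota_0\|\Delta_tW_t\|+\delta\iota_1\|\Delta_{t+1}W_{t+1}\|.$$

**Lemma 3.4.** *If Assumption 3.2 holds in rounds $t$ and $t+1$, then*
$$\mathbb E\langle g_t,X_t-Z\rangle\le m_t\|X_t-Z\|\quad\text{for all }Z\in V_t.$$

The third says that incentives in different rounds must share the same variation in losses. Fix $\lambda\in(\delta,1)$. Call positive, square-summable weights $(w_t)_{t\ge1}$ *$\lambda$-regular* if $\lambda\le w_{t+1}/w_t\le1/\lambda$. For a sequence of numbers or random vectors, put $\|u\|_w^2=\sum_{t\ge1}w_t^2\|u_t\|^2$. Let $\tau_\lambda=\delta\sqrt{I/(\lambda^2-\delta^2)}$.

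**Lemma 3.5.** *Write $L_s=B_s+U_s$ for $s\ge2$, with uniformly bounded terms, and set $U_1=0$. Let $b_t=\sum_{k\ge1}\delta^k\|\Delta_tB_{t+k}\|$. For all $\lambda$-regular weights,*
$$\|m\|_w\le\tau_\lambda\|U\|_w+\sqrt I\,\|b\|_w.$$

Thus departures from stability need incentives, incentives need variation in future losses, and that variation needs further departures or further learning. Below the threshold this loop contracts.

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold and*
$$\kappa>G\tau.\tag{2}$$
*There are $C<\infty$ and $\lambda<1$, depending only on $\alpha,\varepsilon,\chi\beta,G,I,\delta$, such that the following hold for every prior, every information structure and every equilibrium.*

1. *For every $t\ge1$,*
$$\|X_t-\bar X_t\|^2\le C\sum_{s\ge1}\lambda^{2|s-t|}\,\|\bar X_s-\bar X_{s-1}\|^2.\tag{3}$$
2. *Each belief $\mathbb P(\theta\in A\mid\mathcal F_{i,t})$ converges almost surely, and $\|X_t-X^{PS}\|\to0$.*

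By (3), play leaves the stable profile only near times when learning moves that profile. Strategic behavior can affect the limit only through what is eventually learned.

For $\chi=0$, condition (2) reads $\delta<\kappa/\sqrt{\kappa^2+G^2I}$. At $\delta=0$ it is the myopic condition $\alpha>\varepsilon$. It does not require $\delta$ to be small: for rounds of length $h$ with $\delta=e^{-\varrho h}$ and $I=Jh$, we have $\tau\to\sqrt{J/(2\varrho)}$ as $h\to0$.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, there is a constant $C'$, independent of the prior and the equilibrium, with the following properties.*

1. *If $X^*$ equals a fixed $x^*\in\mathcal X$ with probability at least $1-p$, then for all $t$,*
$$\|X_t-x^*\|^2\le C'\big(p+\lambda^{2t}|X_0-x^*|^2\big).$$
2. *If $\Phi$ is a gradient field in every state, then*
$$\sum_{t\ge1}\big(\|X_t-\bar X_t\|^2+\|X_t-X_{t-1}\|^2\big)\le C'.$$

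Part 1 rules out the large effects of rare types found by Kreps et al. (1982). Part 2 bounds the total undiscounted strategic distortion over the infinite horizon. Proofs for this subsection are in Appendices B–F.

### 3.3 Optimality of the Threshold

**Theorem 3.8.** *Let $\delta\in(0,1)$, $0\le\varepsilon<\alpha$ and $G,I>0$ satisfy $\alpha-\delta\varepsilon<G\tau$. There is a two-player game with scalar decisions and one public binary signal per round that satisfies Assumptions 3.1 and 3.2 with these constants and $\beta=\varepsilon$. For both values of $\chi$, it has an equilibrium whose decisions diverge almost surely and in mean square.*

The proof is in Appendix G. For $\varepsilon=0$, the game is the linear Cournot duopoly and the signal depends only on total output. Theorems 3.6 and 3.8 are then complementary except at equality, so the constant in (2) is optimal for every $\delta$. For $\varepsilon>0$ and $\chi=0$, the two conditions differ by only $(1-\delta)\varepsilon$.

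The profile remains an equilibrium if decisions are also observed exactly. Since $I$ may be taken as large as we like, convergence under exact observation can fail for every $\delta>0$.

## 4 ALGORITHM DESIGN

Theorem 3.8 shows that more informative data can destroy stability. Suppose a platform controls the feedback that players receive. It should release little enough to remove strategic incentives, but enough for learning.

**Assumption 4.1** (Gradient Feedback). The platform has a channel $p(\cdot\mid X_t,X_{t-1},\theta)$ satisfying Assumption 3.2 with a finite constant $I_0$. From her own information and her part of its output, each player can compute her block of a vector $\psi_t$ with
$$\mathbb E[\psi_t\mid\mathcal F_t]=(F+\chi\delta H)(X_t;X_{t-1})$$
and uniformly bounded conditional second moment.

For $\chi=0$, this holds in the Cournot and Bertrand games of Anonymous (2027) with fixed private costs. The channel gives each firm a fresh demand sample and its rivals' decisions plus Gaussian noise. The gradient is affine in both.

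**Algorithm 1** Thinned Disclosure: Procedure for the Platform

For $t=1,2,\dots$:

1. Let the players choose $X_t$ freely.
2. Toss an independent coin with heads probability $\pi_t=1/(1+\ln t)$.
3. On heads, run the channel and send each player her part of its output. On tails, send nothing.

Players may talk to one another, but have no other source of information about decisions.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 4.1 hold and $\kappa>0$. For every $\delta<1$, every equilibrium under Algorithm 1 satisfies $\|X_t-X^*\|\to0$ and*
$$\sum_{t=1}^T\|X_t-X^*\|^2\le C(1+\ln T)^2,$$
*where $C$ does not depend on $T$, the prior or the equilibrium. If instead $\pi_t\equiv\pi>0$ and (2) holds with $I=\pi I_0$, the bound improves to $C(1+\ln T)$.*

The proof is in Appendix H. The limit is the stable decision of the original game under full information.

## 5 COURNOT COMPETITION WITH MANY FIRMS

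**Game Abstraction.** Consider $n\ge4$ firms facing linear demand of unit slope, each with static equilibrium output $q$. Firm $i$ chooses an adjustment $y_i\in[-r,r]$, where $r<q$. With $S=\sum_jy_j$, its loss relative to the static profit is
$$\mathcal L_i(y)=q^2-(q+y_i)(q-S)=y_iS+q(S-y_i).$$
Losses depend on neither $\theta$ nor past decisions. This isolates the effect of information.

**Theorem 5.1.** *Consider signal kernels satisfying Assumption 3.2.*

1. *If $\tau(q+2r)<2\sqrt{n-3}/(n-2)$, then $X_t\equiv0$ in every equilibrium under every information structure.*
2. *If $\tau q>2/\sqrt{n-1}$ and $r$ is small, then some structure with independent private types and public signals has an equilibrium that diverges almost surely.*
3. *If there is no private information, meaning $\mathcal F_{i,t}=\mathcal F_t$, and $\tau(q+2r)<1/\sqrt2$, then $X_t\equiv0$ in every equilibrium.*

**Result Analysis.** As $r\to0$, the thresholds in parts 1 and 2 have ratio $\sqrt{1-(n-2)^{-2}}$. For the $n=28$ firms in the Cournot experiment of Anonymous (2027), they agree within $0.1\%$. By part 3, private information lowers the critical monitoring strength by a factor of at least $\sqrt{(n-1)/8}$, even though it is irrelevant to payoffs. The proof is in Appendix I.

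## 6 CONCLUSION

Performative stability survives strategic behavior whenever the stability margin exceeds $G\tau$, and this constant cannot be reduced. Beyond the threshold, a platform can restore convergence by thinning the feedback. Appendix J lists what remains open.

# Appendix

## A AUXILIARY LEMMAS AND THEOREMS

**Theorem A.1** (Browder, 1965). *Let $V$ be a nonempty closed bounded convex subset of a Hilbert space, and let $A$ be a continuous monotone map from $V$ into that space. Then some $u\in V$ satisfies $\langle A(u),v-u\rangle\ge0$ for all $v\in V$.*

**Theorem A.2** (Lévy; see Williams, 1991). *If $Z$ is bounded and $\mathcal A_t\uparrow\mathcal A_\infty$, then $\mathbb E[Z\mid\mathcal A_t]\to\mathbb E[Z\mid\mathcal A_\infty]$ almost surely and in $L^2$.*

**Lemma A.3.** *Let $p,p'$ be densities, let $\eta=\|\sqrt{p'}-\sqrt p\|_{L^2}$, and let $f$ be bounded. Then $\int|p'-p|\le2\eta$ and*
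$$\int(p'-p)f\le2\eta\sqrt{\operatorname{Var}_pf}+2\eta^2\sup|f|.$$

*Proof.* The first claim is Cauchy–Schwarz. For the second, subtract from $f$ its mean under $p$ and write
$$p'-p=2(\sqrt{p'}-\sqrt p)\sqrt p+(\sqrt{p'}-\sqrt p)^2.$$
Apply Cauchy–Schwarz to the first term. ∎

**Lemma A.4.** *Let $p$ be the law of independent $\pm1$ variables whose means $a_j\in(-1,1)$ depend smoothly on a real parameter. The curve $2\sqrt p$ has squared speed $\sum_j\dot a_j^2/(1-a_j^2)$.*

*Proof.* The squared speed is the variance of the score $\dot p/p$. The score is a sum of independent centered terms, the $j$-th equal to $\pm\dot a_j/(1\pm a_j)$ with probability $(1\pm a_j)/2$. ∎

## B PROOF OF LEMMA 3.3

Each $V_t$ is nonempty, closed, bounded and convex in $L^2$. The map $\Phi$ is bounded and continuous in each state, hence continuous on $V_t$. By Assumption 3.1 it is $\kappa$-strongly monotone. Theorem A.1 gives existence, and strong monotonicity gives uniqueness.

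The same argument applies to $X^*$. Conditioning on $\theta$ shows that
$$\mathbb E\langle\Phi(X^*),Z-X^*\rangle\ge0\quad\text{for every }\mathcal X\text{-valued }Z.\tag{4}$$

Convergence follows by the usual Galerkin argument. Let $Z_t=(\mathbb E[X_i^{PS}\mid\mathcal F_{i,t}])_i\in V_t$. By Theorem A.2, $Z_t\to X^{PS}$ in $L^2$. Using (1) at time $\infty$ and then at time $t$,
$$\kappa\|\bar X_t-X^{PS}\|^2\le\mathbb E\langle\Phi(\bar X_t),\bar X_t-X^{PS}\rangle\le\mathbb E\langle\Phi(\bar X_t),Z_t-X^{PS}\rangle\to0.\qquad∎$$

## C PROOF OF LEMMA 3.4

Fix $i$. Let $v$ have $i$-th block $Z_i-X_{i,t}$ and all other blocks zero. For $h\in(0,1)$, replace $X_t$ by $X_t+hv$ and leave every other function $X_s$ unchanged. This is a feasible deviation for player $i$.

Its law $\mathbb P^h$ differs from $\mathbb P$ only in the kernels of rounds $t$ and $t+1$. By Assumption 3.2 and Lemma A.3, each changes by $O(h)$ in total variation, uniformly over histories. The change in $J_{i,t}$ is
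$$\begin{aligned}
&\mathbb E\big[\mathcal L_i(X_t+hv;X_{t-1})-\mathcal L_i(X_t;X_{t-1})\big]\\
&\quad+\delta\,\mathbb E^h\big[\mathcal L_i(X_{t+1};X_t+\chi hv)-\mathcal L_i(X_{t+1};X_t)\big]+\big(\mathbb E^h-\mathbb E\big)W_{i,t}.
\end{aligned}$$
The second bracket is uniformly $O(h)$, so replacing $\mathbb E^h$ by $\mathbb E$ there costs $O(h^2)$. By dominated convergence, the first two terms sum to $h\,\mathbb E\langle g_t,v\rangle+o(h)$.

The expectation of $W_{i,t}$ is linear in each kernel. Its change is therefore the effect of changing kernel $t$ alone, plus the effect of changing kernel $t+1$ alone, plus a cross term. The cross term integrates a bounded function against both kernel differences, so it is $O(h^2)$.

For $s\in\{t,t+1\}$, apply Lemma A.3 conditionally on $\mathcal F_s$ to $f=\mathbb E[W_{i,t}\mid\mathcal F_{s+1}]$. Here $f$ is defined at every history through the unperturbed kernels. Since $\mathbb E\operatorname{Var}(f\mid\mathcal F_s)=\|\Delta_sW_{i,t}\|^2$, Cauchy–Schwarz gives
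$$(\mathbb E^h-\mathbb E)W_{i,t}\le h\|v\|\big(\iota_0\|\Delta_tW_{i,t}\|+\iota_1\|\Delta_{t+1}W_{i,t}\|\big)+O(h^2).$$
Also $\Delta_{t+1}W_t=\delta\Delta_{t+1}W_{t+1}$, because $L_{t+1}$ is $\mathcal F_{t+1}$-measurable.

In equilibrium the total change is nonnegative. Divide by $h$, let $h\downarrow0$, and sum over $i$ using Cauchy–Schwarz. ∎

## D PROOF OF LEMMA 3.5

Shifting a sequence by one step in either direction, padding with zero, multiplies $\|\cdot\|_w$ by at most $1/\lambda$. As $\delta<\lambda$, this gives $\|m\|_w\le\sqrt I\,\|(\Delta_tW_t)_t\|_w$.

Next, $\|\Delta_tW_t\|\le b_t+u_t$ with $u_t=\sum_{k\ge1}\delta^k\|\Delta_tU_{t+k}\|$. Since $w_t\le\lambda^{-k}w_{t+k}$, Cauchy–Schwarz gives
$$w_t^2u_t^2\le\frac{\delta^2}{\lambda^2-\delta^2}\sum_{s>t}w_s^2\|\Delta_tU_s\|^2.$$
The $\Delta_t$ are mutually orthogonal projections, so $\sum_t\|\Delta_tU_s\|^2\le\|U_s\|^2$. Summing over $t$ yields $\sqrt I\,\|u\|_w\le\tau_\lambda\|U\|_w$. ∎

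## E PROOF OF THEOREM 3.6

Put
$$\alpha_\lambda=\alpha-(\varepsilon+\chi\delta\beta)/\lambda,\qquad\gamma_\lambda=G\tau_\lambda/\lambda.$$
As $\lambda\uparrow1$, these tend to $\kappa$ and $G\tau$. By (2), we can fix $\lambda\in(\delta,1)$ with $\alpha_\lambda>\gamma_\lambda$. Let $a_t=\|X_t-\bar X_t\|$, so that $a_0=0$, and let $j_t=\|\bar X_t-\bar X_{t-1}\|$.

**Step 1: departures need incentives.** Use Lemma 3.4 with $Z=\bar X_t$ and (1) with $Z=X_t$:
$$\mathbb E\langle g_t-\Phi(\bar X_t),X_t-\bar X_t\rangle\le m_ta_t.$$
Decompose
$$\begin{aligned}
g_t-\Phi(\bar X_t)={}&[F(X_t;X_{t-1})-F(\bar X_t;X_{t-1})]+[F(\bar X_t;X_{t-1})-F(\bar X_t;\bar X_t)]\\
&+\chi\delta[H(X_{t+1};X_t)-H(\bar X_t;\bar X_t)].
\end{aligned}$$
Apply Assumption 3.1 and divide by $a_t$. The result, which is trivial if $a_t=0$, is
$$\alpha a_t\le\varepsilon(a_{t-1}+j_t)+\chi\delta\big(\beta_0(a_{t+1}+j_{t+1})+\beta_1a_t\big)+m_t.\tag{5}$$
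Taking weighted norms, for any $\lambda$-regular weights,
$$\alpha_\lambda\|a\|_w\le\|m\|_w+(\alpha-\alpha_\lambda)\|j\|_w.\tag{6}$$

**Step 2: incentives need departures or learning.** Apply Lemma 3.5 with $B_s=\mathcal L(\bar X_s;\bar X_{s-1})$. Then $\|U_s\|\le G_0a_s+G_1a_{s-1}$, so $\|U\|_w\le G\|a\|_w/\lambda$.

The projection $\Delta_t$ annihilates $\mathcal L(\bar X_t;\bar X_t)$. Hence $\|\Delta_tB_{t+k}\|\le G(j_{t+1}+\dots+j_{t+k})$, and
$$b_t\le\frac G{1-\delta}\sum_{l\ge1}\delta^lj_{t+l}.$$
It follows that
$$\|m\|_w\le\gamma_\lambda\|a\|_w+\frac{G\delta\sqrt I}{(1-\delta)(\lambda-\delta)}\|j\|_w.\tag{7}$$

**Step 3: localization.** All these norms are finite because $\mathcal X$ is bounded. Since $\alpha_\lambda>\gamma_\lambda$, (6) and (7) give $\|a\|_w^2\le C\|j\|_w^2$, with $C$ independent of the weights. The choice $w_s=\lambda^{|s-t|}$ proves (3).

By Lemma 3.3, the bounded sequence $j_s$ tends to zero, so (3) gives $a_t\to0$. Together with $\bar X_t\to X^{PS}$, this proves $X_t\to X^{PS}$. Beliefs converge by Theorem A.2. ∎

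## F PROOF OF COROLLARY 3.7

*Part 1.* By (4) and then (1) with $Z=x^*$, for $t\ge1$,
$$\kappa\|\bar X_t-X^*\|^2\le\mathbb E\langle\Phi(\bar X_t),\bar X_t-X^*\rangle\le\mathbb E\langle\Phi(\bar X_t),x^*-X^*\rangle=O(p).$$
Thus $\|\bar X_t-x^*\|^2=O(p)$. So $j_s^2=O(p)$ for $s\ge2$, and $j_1^2=O(p+|X_0-x^*|^2)$. Substitute these into (3).

*Part 2.* Let $\Phi=\nabla P$. Then $P$ is $\kappa$-strongly convex. For $t\ge1$, condition (1) at time $t+1$ with $Z=\bar X_t$ gives
$$\mathbb E[P(\bar X_t)-P(\bar X_{t+1})]\ge\tfrac\kappa2j_{t+1}^2.$$
Telescoping gives $\sum_{s\ge2}j_s^2\le2\operatorname{diam}(\mathcal X)\sup|\Phi|/\kappa$, and $j_1\le\operatorname{diam}(\mathcal X)$. Sum (3) over $t$ and use $\|X_t-X_{t-1}\|\le a_t+j_t+a_{t-1}$. ∎

## G PROOF OF THEOREM 3.8

The construction is a regime-switching equilibrium in the spirit of Green & Porter (1984).

**The game.** Choose $G'<G$ with $\alpha-\delta\varepsilon<G'\tau$. Let $\rho=\varepsilon/\alpha$ and let $r>0$ be small. Take $\mathcal X_i=[-\frac r{1-\rho},\frac r{1-\rho}]$ and $X_0=0$. For $\{i,j\}=\{1,2\}$, set
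$$\mathcal L_i(y;x)=\alpha y_i(y_1+y_2)+G'y_j-\tfrac\varepsilon2(y_1+y_2)(x_i-x_j).$$
The last term arises from a data variable with mean $x_i-x_j$. We have
$$F_i=\alpha(2y_i+y_j)-\tfrac\varepsilon2(x_i-x_j),\qquad H_i=-\tfrac\varepsilon2(y_1+y_2),$$
and $\mathcal L$ is $(G'+O(r))$-Lipschitz. So Assumption 3.1 holds for small $r$, with $\beta=\varepsilon$.

Players observe only a public sign $Y_t\in\{\pm1\}$ with mean $\delta+c(X_{1,t}+X_{2,t})$, where
$$c=\frac{(\alpha-\delta\varepsilon)(1-\delta^2)}{\delta G'}.$$
The choice of $G'$ gives $c^2/(1-\delta^2)<I$. By Lemma A.4, Assumption 3.2 holds for small $r$.

**The profile.** Define
$$s_1=1,\quad s_{t+1}=s_tY_t,\quad e_0=0,\quad e_t=\rho e_{t-1}+rs_t,\quad X_t=(e_t,-e_t).$$
On path, the $Y_t$ are independent with mean $\delta$. So $s_t$ changes sign infinitely often almost surely, and $\|s_{t+1}-s_t\|^2=2(1-\delta)$. Since $rs_t=e_t-\rho e_{t-1}$, the decisions diverge in both senses.

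**Incentives.** Suppose player 1 plays $e_t+\xi_t$ for any feasible adapted $\xi_t$, with $\xi_0=0$. Her loss in round $t$ is
$$\Big(\alpha\xi_t^2-\tfrac{\chi\varepsilon}2\xi_t\xi_{t-1}\Big)+\big(\alpha rs_t\xi_t-G'e_t\big).\tag{8}$$
Under the deviation's law, put $A=\sum_{t\ge1}\delta^t\mathbb Es_t$ and $B=\sum_{t\ge1}\delta^t\mathbb E[s_t\xi_t]$. From $\mathbb E[s_{t+1}\mid\mathcal F_t]=s_t(\delta+c\xi_t)$ and the recursion for $e_t$,
$$A=\frac{\delta+\delta cB}{1-\delta^2},\qquad\sum_{t\ge1}\delta^t\mathbb Ee_t=\frac{rA}{1-\delta\rho}.$$
The discounted expectation of the second bracket in (8) is therefore a constant plus
$$rB\Big(\alpha-\frac{G'\delta c}{(1-\delta\rho)(1-\delta^2)}\Big)=0.$$
The discounted sum of the first bracket is nonnegative, because $\sum\delta^t|\xi_t\xi_{t-1}|\le\sum\delta^t\xi_t^2$ and $\varepsilon<\alpha$. Hence $\xi=0$ is optimal.

For player 2, write the deviation as $-e_t-\xi_t$. The calculation is the same with $(G',c)$ replaced by $(-G',-c)$. ∎

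## H PROOF OF THEOREM 4.2

Thinning multiplies Hellinger distances by $\sqrt{\pi_t}$. Choose $t_0$ such that (2) holds with $I=\pi_{t_0}I_0$. Then Lemma 3.4 holds for $t\ge t_0$, with the corresponding $\iota_0,\iota_1$. Choose $\lambda$ as in Appendix E and fix $c\in(\gamma_\lambda,\alpha_\lambda)$. Put
$$w_t=\lambda^{\max(t-T,0)},\qquad\Lambda=\sum_{t\ge1}\frac{w_t^2}{t\pi_t}\ge1.$$
Implied constants below do not depend on $T$, the prior or the equilibrium.

**Step 1: a comparison process.** We use projected gradient steps with the step sizes of Hazan et al. (2007). Players need not run this process. It matters only that they could compute it.

Let $\hat\psi_t=\psi_t/\pi_t$ on heads and $\hat\psi_t=0$ on tails. Set $Z_1=X_0$ and
$$Z_{t+1}=\Pi_{\mathcal X}\Big[Z_t-\frac1{ct}\big(\hat\psi_t+c(Z_t-X_t)\big)\Big].$$
The projection acts blockwise, so $Z_t\in V_t$. Write $e_t=X_t-X^*$, $f_t=Z_t-X^*$ and $\Psi_t=(F+\chi\delta H)(X_t;X_{t-1})$. We have $\mathbb E[\hat\psi_t\mid\mathcal F_t]=\Psi_t$ and $\|\hat\psi_t\|^2=O(1/\pi_t)$. Since the projection is nonexpansive,
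$$\mathbb E\langle\Psi_t+c(f_t-e_t),f_t\rangle\le\frac{ct}2\big(\|f_t\|^2-\|f_{t+1}\|^2\big)+O\Big(\frac1{t\pi_t}\Big).$$
Multiply by $w_t^2$ and sum. As $tw_t^2-(t-1)w_{t-1}^2\le w_t^2$, the right side sums to at most $\frac c2\|f\|_w^2+O(\Lambda)$. The identity $2\langle f-e,f\rangle=|f-e|^2+|f|^2-|e|^2$ then gives
$$\sum_tw_t^2\,\mathbb E\langle\Psi_t,f_t\rangle\le\frac c2\|e\|_w^2-\frac c2\|f-e\|_w^2+O(\Lambda).\tag{9}$$

We may replace $\Psi_t$ by $g_t$ in (9). Indeed, $g_t-\Psi_t=\chi\delta(H_{t+1}-H_t)$, where $H_t=H(X_t;X_{t-1})$ is bounded. Also $\mathbb E|f_{t+1}-f_t|=O(1/t)$, and $(w_t^2)$ has total variation one. Summation by parts bounds the error by $O(\Lambda)$.

**Step 2: the equilibrium condition.** Use (4) and the decomposition from Appendix E with $X^*$ in place of $\bar X_t$:
$$\mathbb E\langle g_t,e_t\rangle\ge\|e_t\|\Big(\alpha\|e_t\|-\varepsilon\|e_{t-1}\|-\chi\delta\big(\beta_0\|e_{t+1}\|+\beta_1\|e_t\|\big)\Big).$$
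Its sum against $w_t^2$ is at least $\alpha_\lambda\|e\|_w^2-O(1)$.

Apply Lemma 3.5 with $B_s=\mathcal L(X^*;X^*)$. This depends only on $\theta$, so $b=0$ and $\|m\|_w\le\gamma_\lambda\|e\|_w\le c\|e\|_w$. Now write $f_t=e_t-(X_t-Z_t)$ and use Lemma 3.4 with $Z=Z_t$. The rounds before $t_0$ contribute $O(1)$, so
$$\begin{aligned}
\sum_tw_t^2\,\mathbb E\langle g_t,f_t\rangle&\ge\alpha_\lambda\|e\|_w^2-c\|e\|_w\|f-e\|_w-O(1)\\
&\ge\Big(\alpha_\lambda-\frac c2\Big)\|e\|_w^2-\frac c2\|f-e\|_w^2-O(1).
\end{aligned}$$
Comparing with (9) gives $(\alpha_\lambda-c)\|e\|_w^2=O(\Lambda)$. We have $\Lambda=O((1+\ln T)^2)$ under Algorithm 1, and $\Lambda=O(1+\ln T)$ for constant $\pi$. This proves both bounds.

**Step 3: convergence.** Inequality (5) holds in every round $s$ if we add $\alpha\operatorname{diam}(\mathcal X)\mathbf 1_{s<t_0}$ to its right side. For the weights $\lambda^{|s-t|}$, the norm of this extra sequence tends to zero as $t\to\infty$. So Appendix E still gives $X_t\to X^{PS}$. The sublinear bound just proved forces $X^{PS}=X^*$. ∎

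## I PROOF OF THEOREM 5.1

Let $S_t=\sum_iX_{i,t}$ and $N_t=S_t\mathbf 1-X_t$. Then
$$g_t=X_t+S_t\mathbf 1,\qquad L_t=qN_t+S_tX_t,\qquad|N_t|^2=|X_t|^2+(n-2)S_t^2.$$
Since $|X_t|^2\le nr^2$ and $n\ge4$, we have $|L_t|\le(q+2r)|N_t|$. Lemma 3.5 with $B_s=0$ and $w_t=\lambda^t$ gives
$$\|m\|_w\le\tau_\lambda(q+2r)\|N\|_w.\tag{10}$$

*Part 1.* Lemma 3.4 with $Z=0$ and Cauchy–Schwarz give
$$\|m\|_w\|X\|_w\ge\|X\|_w^2+\|S\|_w^2=\frac{\|N\|_w^2+(n-3)\|X\|_w^2}{n-2}\ge\frac{2\sqrt{n-3}}{n-2}\|N\|_w\|X\|_w.$$
For $\lambda$ near one, this contradicts (10) unless $X\equiv0$.

*Part 2.* Firm $j$'s type is a sequence of uniform signs $\theta_{j,1},\theta_{j,2},\dots$, all independent. Set $s_{j,1}=\theta_{j,1}$. After round $t$, Nature draws conditionally independent signs $s_{j,t+1}$ with means
$$\delta s_{j,t}+c\sum_{i\ne j}(r-s_{i,t}X_{i,t}),\qquad c=\frac{2(1-\delta^2)}{\delta(q-r)(n-1)}.$$
It publishes $Y_{j,t}=s_{j,t+1}\theta_{j,t+1}$ for each $j$. The signs $s_{j,t}$ are functions of $\theta$ and past signals, so this kernel is admissible. As $r\to0$, the squared speed in Lemma A.4 tends uniformly to
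$$\frac{4(1-\delta^2)}{\delta^2q^2(n-1)}<I.$$
So Assumption 3.2 holds for small $r$.

Firm $j$ decodes its own sign and plays $rs_{j,t}$. On path, this sign flips with probability $(1-\delta)/2$ in each round, so play diverges almost surely.

Suppose firm $i$ alone deviates, and put $\xi_t=r-s_{i,t}X'_{i,t}\ge0$. Its next sign still has mean $\delta s_{i,t}$, and each rival's signal is masked by a fresh uniform sign. So, given $\mathcal F_{i,t}$, its new observations are independent of its rivals' signs. By induction, for $j\ne i$,
$$\mathbb E[s_{j,t}\mid\mathcal F_{i,t}]=c\sum_{k=1}^{t-1}\delta^{k-1}\xi_{t-k}\ge0.$$
Since $\mathcal L_i(y)=y_i^2+(q+y_i)\sum_{j\ne i}y_j$, its expected loss in round $t$ is at least
$$r^2-2r\,\mathbb E\xi_t+(q-r)(n-1)rc\sum_{k=1}^{t-1}\delta^{k-1}\mathbb E\xi_{t-k},$$
with equality when $\xi\equiv0$. In the discounted sum, the coefficient of $\delta^t\mathbb E\xi_t$ is
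$$-2r+\frac{(q-r)(n-1)rc\,\delta}{1-\delta^2}=0.$$
So no deviation is profitable.

*Part 3.* Fix $t$ and drop it from the notation. Let $A=|X|^2$ and let $u$ be the projection of $S$ onto $[-r,r]$, so $u^2\le uS\le S^2$. Either $u=S$ or $A\le nu^2$. In both cases $AS^2\le AuS+nu^2S^2$. Hence
$$\begin{aligned}
|X+u\mathbf 1|^2|N|^2&\le(A+2uS+nu^2)(A+nS^2)\\
&\le A^2+2AS^2+2nAuS+2nuS^3+2n^2u^2S^2\\
&\le2(A+S^2+nuS)^2.
\end{aligned}$$
Since $\langle g,X+u\mathbf 1\rangle=A+S^2+(n+1)uS$, we get
$$\langle g,X+u\mathbf 1\rangle\ge|X+u\mathbf 1|\,|N|/\sqrt2.$$

Let $\varphi=|N|/(n|X+u\mathbf 1|)$, with $\varphi=0$ when $X=0$. Then $\varphi\in[0,1]$, because $|N|\le n|X|\le n|X+u\mathbf 1|$. As there is no private information, $Z=(1-\varphi)X-\varphi u\mathbf 1$ lies in $V_t$. It satisfies
$$|X-Z|=\frac{|N|}n,\qquad\langle g,X-Z\rangle\ge\frac{|N|^2}{\sqrt2\,n}.$$
Lemma 3.4 gives $\|N_t\|\le\sqrt2\,m_t$. With (10) and $\lambda$ near one, this forces $N\equiv0$, and hence $X\equiv0$. ∎

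## J POTENTIAL LIMITATIONS AND FUTURE DIRECTIONS

The positive results describe all equilibria but do not prove that one exists in full generality. Their proofs use only first-order optimality against one-round deviations, so they also apply to profiles with that weaker property. Decisions are shown to converge in mean square, and almost sure convergence remains open.

The threshold is exact for $\varepsilon=\beta=0$, apart from the case of equality. For $\varepsilon>0$, a gap remains between Theorems 3.6 and 3.8. The counterexamples use specially chosen signals, so a particular noise law may tolerate more patience.

Algorithm 1 requires control of the feedback and a positive margin $\kappa$. Its constant deteriorates quickly as $\delta\to1$, because $\pi_t$ decreases slowly.
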